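\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\title{A Single-Filter Proof of the Unbiasedness of Diffusion-Based LMS for Node-Specific Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given that the diffusion-based Least Mean Squares (LMS) algorithms of Plata-Chaves, Bogdanovi\'{c} and Berberidis for node-specific parameter estimation are asymptotically unbiased. It rests on one identity: the mean error at a node is the mean error of a single LMS filter carried along a random path. The theorem thereby reduces to the bound for a stand-alone filter, and no network-wide matrix, block norm or lemma on such norms is needed. Moreover, the same identity gives a necessary and sufficient condition for unbiasedness when the covariance matrices of the regressors may be singular, a case that the original proof does not cover. Finally, small examples show the role of each hypothesis.
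\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} estimation over a network is often organized in one of two modes. In the incremental mode~\cite{lopes}, a single estimate is handed from node to node and updated at each stop. In the diffusion mode~\cite{cattivelli}, every node keeps an estimate and repeatedly averages it with those of its neighbors. The mean behavior of the first mode is immediate, since each stop multiplies the mean error by a contraction. In the second mode, the errors of all the nodes are coupled.

Plata-Chaves \emph{et al}.~\cite{source} extended diffusion to Node-Specific Parameter Estimation (NSPE), where parameters of global, common and local interest coexist. Their main result, \cite[Theorem~1]{source}, states that the Adapt-then-Combine (ATC) and Combine-then-Adapt (CTA) algorithms are asymptotically unbiased for all row-stochastic combination matrices, provided that each step-size obeys the usual LMS bound.

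The existing proofs of such results work at the level of the network. In~\cite{takahashi} and~\cite{sayed}, the errors are stacked and their transition matrix is bounded in the block maximum norm. The proof in~\cite{source} adapts this method to blocks of unequal sizes. In~\cite{chen} and~\cite{proskurnikov}, a vector of node-wise distances is propagated through every step of the algorithm. Singular covariance matrices have required further arguments. Tu and Sayed~\cite{tu} allow nodes that have no data, Abdolee \emph{et al}.~\cite{abdolee} show that the mean error stays bounded, and the theorem of Fullmer and Morse~\cite{fullmer} on paracontractions yields convergence over strongly connected graphs with self-loops.

In this paper, the network is eliminated before any inequality is written. We show that, in the mean, diffusion is an average of incremental filters, so the theorem follows from the behavior of one filter. The device has antecedents. Reading averaging weights as transition probabilities goes back at least to DeGroot~\cite{degroot}, and Matei and Baras~\cite{matei} relate distributed filters to Markovian jump systems. The closest is the work of Mou, Liu and Morse~\cite{mou}, who study products of projections along routes in a graph in order to bound a mixed matrix norm. What is observed here is that, once the paths carry their probabilities, no such norm is needed.

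Section~\ref{sec:problem} recalls the problem and the algorithms. Section~\ref{sec:analysis} proves the theorem of~\cite{source} and then, as a separate addition, settles the singular case. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusions} concludes.

As for notation, random quantities are set in boldface, $(\cdot)^H$ is the conjugate transpose and $\|\cdot\|$ is the Euclidean length of a vector. For a Hermitian matrix $R$, $\lambda_{\max}(R)$ is its largest eigenvalue and $R>0$ means that it is positive definite. A matrix is row-stochastic if its entries are non-negative and each row sums to one.

\section{Problem statement}\label{sec:problem}

\subsection{Observation model}

Consider $N$ nodes and finitely many unknown vectors $\theta_t^o$ of arbitrary dimensions. The vector $\theta_t^o$ is of interest to a set of nodes $\mathcal{C}_t$. This set is the whole network for the global vector, a subset for a common vector and a single node for a local vector, so the three kinds need no separate treatment. With $\mathcal{I}_k=\{t: k\in\mathcal{C}_t\}$, node $k$ observes at time $i\geq 1$ the regressors $\bU_{k,t,i}$, $t\in\mathcal{I}_k$, and
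\begin{equation}\label{eq:model}
\mathbf{d}_{k,i}=\sum_{t\in\mathcal{I}_k}\bU_{k,t,i}\,\theta_t^o+\mathbf{v}_{k,i}.
\end{equation}
The regressors and the noise $\mathbf{v}_{k,i}$ have zero mean and finite second moments, and $R_{k,t}=E\{\bU_{k,t,i}^H\bU_{k,t,i}\}$ does not depend on $i$. We write $\bU_{k,i}$ for the matrix formed by all the regressors of node $k$ at time $i$.

\subsection{Diffusion-based NSPE solutions}

For each $t$, let $C^t=[c^t_{k,\ell}]$ and $A^t=[a^t_{k,\ell}]$ be row-stochastic matrices indexed by $\mathcal{C}_t$. For a local vector, both equal the scalar~$1$. From arbitrary initial guesses $q_{k,t}^{(0)}$, node $k$ computes, for each $t\in\mathcal{I}_k$,
\begin{align}
\bphi_{k,t}^{(i-1)}&=\sum_{\ell\in\mathcal{C}_t}c^t_{k,\ell}\,\bq_{\ell,t}^{(i-1)},\label{eq:comb1}\\
\bpsi_{k,t}^{(i)}&=\bphi_{k,t}^{(i-1)}\nonumber\\
&\quad+\mu_k\bU_{k,t,i}^H\Big[\mathbf{d}_{k,i}-\sum_{s\in\mathcal{I}_k}\bU_{k,s,i}\,\bphi_{k,s}^{(i-1)}\Big],\label{eq:adapt}\\
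\bq_{k,t}^{(i)}&=\sum_{\ell\in\mathcal{C}_t}a^t_{k,\ell}\,\bpsi_{\ell,t}^{(i)}.\label{eq:comb2}
\end{align}
This is the general recursion of~\cite[Section~IV-A]{source}. It is the ATC algorithm when every $C^t=I$ and the CTA algorithm when every $A^t=I$. The step-size condition of~\cite{source} is
\begin{equation}\label{eq:step}
\mu_k>0,\quad \mu_k\lambda_{\max}(R_{k,t})<2\quad\text{for all $k$ and $t\in\mathcal{I}_k$}.
\end{equation}
A tilde marks the error of an estimate, e.g., $\tilde{\bq}_{k,t}^{(i)}=\theta_t^o-\bq_{k,t}^{(i)}$.

\section{Performance analysis}\label{sec:analysis}

After listing the assumptions, we give the complete proof of the theorem of~\cite{source} in Subsections~\ref{sub:recursion} and~\ref{sub:mean}.

\subsection{Data assumptions}

The hypotheses of~\cite{source} are the following.
\begin{itemize}
\item[A1)] The noise is white in time and space and is independent of the regressors.
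\item[A2)] The matrices $\bU_{k,i}$ are independent over time.
\item[A3)] The matrices $\bU_{k,i}$ are independent over space.
\item[A4)] The blocks $\bU_{k,t,i}$, $t\in\mathcal{I}_k$, of $\bU_{k,i}$ are independent.
\end{itemize}
As in the derivation of~\cite{source}, A1--A3 are meant jointly, so that $\bU_{k,i}$ is independent of the data gathered by the network before time $i$.

\emph{Remark 1:} The proof in~\cite{source} also uses $R_{k,t}>0$ without listing it, since it needs every $I-\mu_kR_{k,t}$ to be a strict contraction. Some such hypothesis is unavoidable: if the regressor of a local vector is zero, its estimate never moves. We state the hypothesis in Theorem~\ref{th:main}, and Theorem~\ref{th:singular} determines exactly when the conclusion holds without it.

\subsection{Recursion for one vector of parameters}\label{sub:recursion}

Inserting~\eqref{eq:model} into~\eqref{eq:adapt} gives
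\begin{equation*}
\tilde{\bpsi}_{k,t}^{(i)}=\tilde{\bphi}_{k,t}^{(i-1)}-\mu_k\bU_{k,t,i}^H\Big[\mathbf{v}_{k,i}+\sum_{s\in\mathcal{I}_k}\bU_{k,s,i}\,\tilde{\bphi}_{k,s}^{(i-1)}\Big].
\end{equation*}
The errors on the right depend only on earlier data, so they are independent of $\bU_{k,i}$. Hence the expectations exist, by induction on $i$, and factor. The noise term has zero mean by A1, and so do the terms with $s\neq t$ by A4. Therefore
\begin{equation}\label{eq:lms}
E\,\tilde{\bpsi}_{k,t}^{(i)}=(I-\mu_kR_{k,t})\,E\,\tilde{\bphi}_{k,t}^{(i-1)}.
\end{equation}
We may now fix $t$ and omit it from the notation. Put $B_k=I-\mu_kR_k$ and $e_k^{(i)}=E\,\tilde{\bq}_k^{(i)}$. Since the weights in each row sum to one, \eqref{eq:comb1} and~\eqref{eq:comb2} also hold for the errors, and so
\begin{equation}\label{eq:one}
e_k^{(i)}=\sum_{\ell,m}a_{k,\ell}\,c_{\ell,m}\,B_\ell\,e_m^{(i-1)}.
\end{equation}

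\subsection{Mean stability}\label{sub:mean}

Starting at node $k$, walk through the nodes $\bell_1,\bmm_1,\bell_2,\bmm_2,\ldots$ using $A$ and $C$ alternately as transition matrices. A path then has probability $a_{k,\ell_1}c_{\ell_1,m_1}a_{m_1,\ell_2}\cdots c_{\ell_i,m_i}$. These are exactly the coefficients obtained by substituting~\eqref{eq:one} into itself down to time zero. Thus, with $E_k$ denoting the average over the walk,
\begin{equation}\label{eq:walk}
\boxed{\;e_k^{(i)}=E_k\big\{B_{\bell_1}B_{\bell_2}\cdots B_{\bell_i}\,e_{\bmm_i}^{(0)}\big\}.\;}
\end{equation}
The vector in braces is the mean error of one LMS filter that starts from the guess of node $\bmm_i$ and is updated at the nodes $\bell_i,\ldots,\bell_1$ in turn.

If every $R_\ell>0$, then~\eqref{eq:step} places the eigenvalues of the Hermitian matrices $B_\ell$ in $(-1,1)$. Let $\rho<1$ be the largest of their moduli, so that $\|B_\ell y\|\leq\rho\|y\|$ for all $\ell$ and $y$, and let $r=\max_m\|e_m^{(0)}\|$. On every path, the vector in braces has length at most $\rho^i r$. The same is true of its average:
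\begin{equation}\label{eq:rate}
\|e_k^{(i)}\|\leq\rho^i r.
\end{equation}
As $t$ was arbitrary, this proves the theorem of~\cite{source}.

\begin{theorem}\label{th:main}
Assume A1--A4 and $R_{k,t}>0$ for all $k$ and $t\in\mathcal{I}_k$. Let the combination matrices be row-stochastic and let the step-sizes satisfy~\eqref{eq:step}. Then, whatever the initial guesses, the recursion~\eqref{eq:comb1}--\eqref{eq:comb2} satisfies
\begin{equation}\label{eq:limit}
\lim_{i\to\infty}E\,\tilde{\bq}_{k,t}^{(i)}=0\quad\text{for all $k$ and $t\in\mathcal{I}_k$}.
\end{equation}
In particular, the ATC and CTA estimates of all global, common and local parameters are asymptotically unbiased.
\end{theorem}

\emph{Remark 2:} The block-norm proof~\cite{source,takahashi,sayed} starts from the same two elementary facts, namely that the weights are probabilities and that each $B_\ell$ is a contraction, and it reaches the same rate. To transfer these facts to the network, it needs (i)~a stacked recursion with extended combination matrices, (ii)~the block maximum norm and its induced submultiplicative norm, (iii)~a bound on the extended combination matrices in that norm, and (iv)~the evaluation of that norm on block-diagonal Hermitian matrices, through block-wise unitary invariance. The substitution leading to~\eqref{eq:walk} replaces all four steps.

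\subsection{Singular covariance matrices}\label{sub:singular}

We now keep~\eqref{eq:step} but allow the matrices $R_\ell$ to be singular. Identity~\eqref{eq:walk} is unaffected. The sequence $\bell_1,\bell_2,\ldots$ is a Markov chain with transition matrix $CA$, which is $A$ for ATC and $C$ for CTA. A \emph{closed class} is a non-empty set of nodes that the chain cannot leave and within which every node can be reached from every other. With probability one, a finite chain enters a closed class and visits each of its nodes infinitely often. By the strong Markov property, it then runs infinitely often through any fixed path of positive probability in that class~\cite[Sections~1.4--1.5]{norris}.

Suppose first that $\sum_{\ell\in\mathcal{S}}R_\ell>0$ for every closed class $\mathcal{S}$. The eigenvalues of $B_\ell$ lie in $(-1,1]$. Hence $B_\ell$ strictly shortens $y$ unless $R_\ell y=0$, in which case $B_\ell y=y$. In each closed class $\mathcal{S}$, fix a path $k_1,\ldots,k_n$ of positive probability that visits all of $\mathcal{S}$, and put $P_{\mathcal{S}}=B_{k_1}\cdots B_{k_n}$. We apply the usual argument for products of paracontractions (cf.~\cite[Proposition~1]{fullmer}). If $\|P_{\mathcal{S}}y\|=\|y\|$, then the factors, taken from right to left, all leave $y$ unchanged. This gives $R_\ell y=0$ for all $\ell\in\mathcal{S}$, so $y=0$. By compactness of the unit sphere, there is $\gamma\in(0,1)$ with $\|P_{\mathcal{S}}y\|\leq\gamma\|y\|$ for all $\mathcal{S}$ and $y$.

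Let $\boldsymbol{\nu}_i$ be the largest number of disjoint occurrences of the fixed paths in $\bell_1,\ldots,\bell_i$. Then $\boldsymbol{\nu}_i\to\infty$ with probability one. Since no factor in~\eqref{eq:walk} increases length, bounded convergence gives
\begin{equation*}
\|e_k^{(i)}\|\leq r\,E_k\{\gamma^{\boldsymbol{\nu}_i}\}\longrightarrow 0.
\end{equation*}

Conversely, suppose that $\sum_{\ell\in\mathcal{S}}R_\ell$ has a null vector $z\neq0$ for some closed class $\mathcal{S}$. The summands are positive semi-definite, so $B_\ell z=z$ for all $\ell\in\mathcal{S}$. Take every initial error equal to $z$, and choose $\ell_0\in\mathcal{S}$ and a node $k$ with $c_{\ell_0,k}>0$. If $a_{k,\ell}>0$, then $[CA]_{\ell_0,\ell}>0$, so $\ell\in\mathcal{S}$. The walk from $k$ therefore has every $\bell_n$ in $\mathcal{S}$, and~\eqref{eq:walk} gives $e_k^{(i)}=z$ for all $i$. We have obtained the following criterion.

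\begin{theorem}\label{th:singular}
Assume A1--A4, row-stochastic combination matrices and~\eqref{eq:step}. Then~\eqref{eq:limit} holds for all initial guesses if and only if
\begin{equation}\label{eq:criterion}
\sum_{k\in\mathcal{S}}R_{k,t}>0
\end{equation}
for every $t$ and every closed class $\mathcal{S}$ of $C^tA^t$.
\end{theorem}

When each $C^tA^t$ is irreducible, its only closed class is $\mathcal{C}_t$. Under A4, condition~\eqref{eq:criterion} then says that the centralized normal equations of~\cite[Section~III-A]{source} have a unique solution.

\section{Illustrative examples}\label{sec:examples}

Beyond the standard independence assumptions and positive definiteness, the proof of Theorem~\ref{th:main} uses A4 to separate the vectors of parameters, non-negativity to make~\eqref{eq:walk} an average, and~\eqref{eq:step} to obtain $\rho<1$. None of the three can simply be dropped.

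\subsection{Correlated regressors}

Let two nodes share two scalar parameters, and let their regressors $\bU_{1,i}$ and $\bU_{2,i}$ have the positive definite covariance matrices
\begin{equation*}
\begin{bmatrix}1&2\\2&5\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}5&2\\2&1\end{bmatrix},
\end{equation*}
so that A4 fails. Run ATC with a common step-size $\mu$, with both nodes taking the first parameter from node~1 and the second from node~2. If the nodes start from the same guess, their common mean error is multiplied at each step by
\begin{equation*}
I-\mu\begin{bmatrix}1&2\\2&1\end{bmatrix}.
\end{equation*}
The initial error $(1,-1)^T$ then grows like $(1+\mu)^i$, however small $\mu>0$ is. An instability caused by component-dependent weights is also noted, for another algorithm, in~\cite[Section~V]{mou}.

\subsection{Negative weights and large step-sizes}

Let two nodes estimate one scalar by ATC with $\mu_kR_k=1/2$, $a_{1,1}=a_{2,2}=2$ and $a_{1,2}=a_{2,1}=-1$. The rows sum to one, yet the pair of mean errors $(1,-1)$ is multiplied by $3/2$ at each step. Finally, if $A=C=I$ and $\mu_k\lambda_{\max}(R_k)\geq2$, then $B_k$ has an eigenvalue at most $-1$, and a mean error along its eigenvector does not decay.

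\section{Conclusions and future work}\label{sec:conclusions}

In the mean, each estimate of the diffusion-based NSPE algorithms is an average of single LMS filters carried along paths of the network. This identity proves the theorem of~\cite{source} directly, and it also shows which sets of nodes must jointly observe a vector of parameters when the covariance matrices are singular. Data-dependent combination weights and correlated regressor blocks fall outside both that theorem and the present argument. The first example shows that an extension to correlated blocks will have to restrict the weights or the correlations.

\end{document}
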